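\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\spn}{\operatorname{span}}

\title{Universality of the RLT Hierarchy over Every Polytope Other Than a Simplex and Its Implications on Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the feasible regions of the relaxations obtained by applying the reformulation-linearization technique (RLT) to a polytope, at all levels. Over a simplex, each of them is a simplex whose vertices are products of vertices. We prove that the hierarchy over every other polytope, including the unit square, is universal: each rational polytope is projectively equivalent to an iterated vertex figure of a face of one of the relaxations, at a level that is linear in the size of its description in standard form. In particular, the number of vertices grows at least exponentially with the level, and the vertices are not generated by any finite family under products. At the first level, we list all vertices of the relaxation if each vertex of the polytope misses at most two facets. The bound two is sharp, since every rational polytope is projectively equivalent to a face of the first-level relaxation of a product of three simplices.
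\end{abstract}

\section{Introduction} \label{intro}

Consider the problem of minimizing a polynomial $q$ over a polytope:
\[
\textrm{(P)} \quad \min_{x \in \R^n} \{q(x) : x \in F\}, \qquad F = \{x \in \R^n : f_1(x) \geq 0, \ldots, f_m(x) \geq 0\},
\]
where the \emph{slack functions} $f_1,\ldots,f_m$ are affine. Let $k \geq \deg q$. The RLT relaxation of degree $k$ requires each product of $k$ slack functions to be nonnegative and replaces each monomial by a new variable. Its feasible region is a polytope $\cF_k$ that depends only on $F$ and $k$. The first level, $k = 2$, is the usual RLT relaxation of a quadratic program.

Qiu and Y{\i}ld{\i}r{\i}m~\cite{QY} showed that any two vertices $v^1, v^2$ of $F$, equal or not, give the vertex
\begin{equation} \label{pair}
(x,X) = \left(\tfrac12 (v^1+v^2),\ \tfrac12\left(v^1 (v^2)^T + v^2 (v^1)^T\right)\right)
\end{equation}
of $\cF_2$. There are no other vertices if $F$ is a simplex, which yields a closed formula for the RLT bound. They also found a vertex of a different kind for the unit square. They closed with two problems: to characterize all vertices of $\cF_2$, and to determine how the structure changes at higher levels.

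We answer the second problem by a dichotomy, and we determine a sharp threshold for the first. We say that a polytope $P$ is a \emph{minor} of another polytope if, up to projective equivalence, it can be obtained from the latter by passing to faces and vertex figures. The face lattice of $P$ is then an interval in the face lattice of the larger polytope. Our contributions are as follows.

\begin{enumerate}
\item The analogue of \eqref{pair} for $k$ vertices of $F$ is always a vertex of $\cF_k$. For each $k \geq 2$, these are all the vertices if and only if $F$ is a simplex (Propositions~\ref{products} and~\ref{nonproduct}).

\item If $F$ is not a simplex, then every rational polytope is a minor of $\cF_k$ for all large $k$. For the polytope $\{x \geq 0 : Ax = 0,\ e^Tx = 1\}$, where $A$ is integral, it suffices that $k$ is at least $400$ times the size of $A$. This is our main result (Theorem~\ref{main}). The polytope $F$ is fixed and need not be rational, and the constant does not depend on it.

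\item If each vertex of $F$ misses at most two facets, then we list all vertices of $\cF_2$ in terms of closed walks on the facets (Theorem~\ref{tame}). This covers all polytopes in standard form with two equations. With three equations, every rational polytope occurs as a face of $\cF_2$, up to projective equivalence (Theorem~\ref{wild}).

\item If $F$ is not a simplex, then $\cF_k$ has at least $2^{\lfloor k/300 \rfloor}$ vertices. If $F$ is also rational, then deciding the sign of the RLT bound of a polynomial of degree $k$ is P-complete (Section~\ref{Sec6}).
\end{enumerate}

Therefore, a description of the faces of the hierarchy over any single polytope other than a simplex would contain a description of the faces of all rational polytopes. Our results concern the whole feasible region $\cF_k$. For $k > 2$, we do not claim that the faces we construct are optimal faces of quadratic objective functions.

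The proof of the main result first reduces $F$ to a polygon. We then isolate a part of $\cF_k$ that consists of a nonnegative array and of running sums along its rows and columns. An isolated entry of this array can be forced to have a fixed ratio to the running sums next to it. Such entries act as gates, from which we assemble an arbitrary system of linear equations. For the square, the gate comes from the additional vertex found in~\cite{QY} (see Example~\ref{square}).

We review the literature in Section~\ref{lit} and fix notation in Section~\ref{notation}. Section~\ref{Sec2} collects facts on cones. We introduce the relaxations and their product vertices in Section~\ref{Sec3}. The main result is proved in Section~\ref{Sec4}, and the first level is treated in Section~\ref{Sec5}. Section~\ref{Sec6} presents implications, and Section~\ref{Sec7} concludes the paper.

\subsection{Literature Review} \label{lit}

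The RLT hierarchy for polynomial programs is due to Sherali and Tuncbilek~\cite{ST}. Its dual searches for Handelman certificates~\cite{Handelman}. Recent work on general feasible regions concerns convergence rates~\cite{HVZ,ZKSP}. Less is known about the facial structure. Besides~\cite{QY}, we mention the half-integrality of the first-level relaxation of the Boolean quadric polytope~\cite{Padberg}.

The cone over $\cF_k$ is the symmetric part of a maximal tensor power of the cone over $F$. The minimal and maximal tensor products of two proper cones agree only if one of the cones is simplicial~\cite{ALPP}. Proposition~\ref{nonproduct} is a symmetric counterpart for polyhedral cones. The reduction to polygons by faces and vertex figures was used in that context in~\cite{ALP}. Vertices of the related polytopes of affine maps are studied in~\cite{BCG}. The cycles in Theorem~\ref{tame} correspond, in the bipartite case, to the extreme no-signalling correlations with two inputs per party~\cite{Barrett}. The graph-theoretic fact behind that theorem is classical~\cite{Zaslavsky,BPS}.

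Universality theorems are known for three-way transportation polytopes~\cite{DO} and local marginal polytopes~\cite{PW}. Theorem~\ref{wild} is in the same spirit, and we borrow the standard removal of coefficients by repeated doubling. In those results, the underlying problem grows with the polytope to be represented. In Theorem~\ref{main}, the underlying polytope is fixed and only the degree grows. We are not aware of an earlier result of this kind, even for the square.

\subsection{Notation} \label{notation}

We write $e$ for the vector of all ones and $e^i$ for the $i$th unit vector. Inequalities between vectors or matrices are componentwise. All cones are polyhedral and pointed. For a real vector space $V$, we denote by $\cH_k(V)$ the space of forms of degree $k$ on $V$. For an integer matrix $A$, we put
\[
D(A) = \{x : x \geq 0,\ Ax = 0\}.
\]
The \emph{size} $\langle A \rangle$ is the number of rows, plus the number of columns, plus the total number of binary digits of the nonzero entries. By scaling its slack functions so that they sum to one, every rational polytope can be written as $\{x \in D(A) : e^Tx = 1\}$ up to an affine isomorphism.

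\section{Preliminaries} \label{Sec2}

In this section, we collect three elementary facts. We refer to~\cite{Ziegler} for background on polytopes.

A cone $D$ is a \emph{minor} of a cone $K$ if there are faces $K_0 \subseteq K_1$ of $K$ and a linear map $\pi$ on $\spn K_1$ such that
\[
\pi(K_1) = D, \qquad \ker \pi = \spn K_0.
\]
Then $\pi$ identifies the faces of $K$ between $K_0$ and $K_1$ with the faces of $D$. It follows that a minor of a minor is a minor. Furthermore, each extreme ray of $D$ is the image of an extreme ray of $K$. For cones over polytopes, this is the notion of Section~\ref{intro}.

\begin{lemma} \label{tangent}
Let $K = \{x \in V : \lambda_j(x) \geq 0,\ j \in J\}$ be a cone, let $x^0 \in K$, and let $J_0 = \{j \in J : \lambda_j(x^0) = 0\}$. Put $\pi(x) = (\lambda_j(x))_{j \in J_0}$. Then $\{\pi(x) : x \in V,\ \pi(x) \geq 0\}$ equals $\pi(K)$ and is a minor of $K$.
\end{lemma}
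\begin{proof}
If $\pi(x) \geq 0$, then $x + Mx^0 \in K$ for large $M$, and this point has the same image as $x$. If $\pi(x) = 0$, then $x = (x + Mx^0) - Mx^0$ lies in the span of the face $K \cap \ker \pi$.
\end{proof}

\begin{lemma} \label{polygon}
A polytope that is not a simplex has a polygon with at least four edges as a minor.
\end{lemma}
\begin{proof}
Among the minors that are not simplices, take one of least dimension $d$. Then $d \geq 2$, and all of its facets and vertex figures are simplices. In particular, its graph is $d$-regular. Suppose that $d \geq 3$. Any two edges at a vertex then lie in a common facet, so any two neighbors of a vertex are adjacent. A vertex and its $d$ neighbors therefore form a connected component of the graph. Since the graph is connected, the minor is a simplex, a contradiction.
\end{proof}

A \emph{sum system} consists of nonnegative variables and of equations $\sum_{j \in I} x_j = \sum_{j \in J} x_j$, where $I$ and $J$ are nonempty lists with repetitions allowed. We require that each variable occurs. The \emph{length} of the system is the total number of occurrences of variables.

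\begin{lemma} \label{sumsystem}
For every integer matrix $A$, there is a sum system of length at most $4\langle A \rangle$ whose cone of solutions is mapped bijectively onto $D(A)$ by deleting some coordinates.
\end{lemma}
\begin{proof}
Introduce the multiples $2x_j, 4x_j, \ldots$ needed for column $j$ by equations of the form $x' = x + x$. Expand each row in binary and move its negative terms to the other side. These steps use at most four occurrences per binary digit. Finally, add $x_1$ to both sides of each row, and add the equation $x_j = x_j$ for each column.
\end{proof}

\section{RLT Relaxations and Product Vertices} \label{Sec3}

In this section, we describe the relaxations in homogeneous form and extend the vertices \eqref{pair} to all degrees.

\subsection{RLT Cones}

Let $C = \{x \in V : f_1(x) \geq 0, \ldots, f_m(x) \geq 0\}$ be a cone that spans $V$, where the linear forms $f_i$ define its distinct facets. A \emph{slack product} is a form $f_{i_1} \cdots f_{i_k}$, with repetitions allowed. The slack products span $\cH_k(V)$. We define
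\begin{equation} \label{defK}
\cK_k(C) = \{L \in \cH_k(V)^* : L(h) \geq 0 \textrm{ for every slack product } h\}.
\end{equation}

For a polytope $F$, let $C$ be the cone generated by $\{1\} \times F$, let $V = \spn C$, and let $x_0$ be the first coordinate. Then
\[
\cF_k = \{L \in \cK_k(C) : L(x_0^k) = 1\}.
\]
The RLT variables are the values of $L$ on the monomials. For $k = 2$, we recover the relaxation of~\cite{QY} by putting $x_i = L(x_0x_i)$ and $X_{ij} = L(x_ix_j)$. Redundant inequalities do not change \eqref{defK} by the Farkas lemma. Multiplying equations by monomials, as the RLT does, amounts to working in $V$.

Since $F$ is bounded, $x_0$ is a combination of all $f_i$ with positive coefficients. Hence products of fewer than $k$ slack functions give redundant constraints, $\cF_k$ is a polytope, and $\cK_k(C)$ is the cone over it. We identify the vertices of $\cF_k$ with the extreme rays of $\cK_k(C)$.

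For $y^1, \ldots, y^k \in C$, the \emph{product} $[y^1 \cdots y^k] \in \cK_k(C)$ is defined on products of linear forms by
\begin{equation} \label{defprod}
[y^1 \cdots y^k](g_1 \cdots g_k) = \frac{1}{k!} \sum_{\tau} g_{\tau(1)}(y^1) \cdots g_{\tau(k)}(y^k),
\end{equation}
where $\tau$ runs over all permutations. We use powers for repeated factors, as in $[v^2] = [v\,v]$.

Our first result shows that the RLT respects minors. For faces, the analogous property of hierarchies for binary programs is discussed in~\cite{CP}.

\begin{lemma} \label{monotone}
Let $D$ be a nonzero minor of $C$. Then $\cK_k(D)$ is a minor of $\cK_k(C)$. Under the corresponding map, the value on a slack product of $D$ is the value on a slack product of $C$, up to a positive factor. If $\cK_k(C)$ is generated by products, then so is $\cK_k(D)$.
\end{lemma}
\begin{proof}
It suffices to treat faces and quotients separately. Let $C'$ be a nonzero proper face of $C$, and let $I$ index the forms $f_i$ that vanish on $C'$.

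First, let $D = C'$. The forms of degree $k$ that vanish on $\spn D$ are spanned by the slack products with a factor $f_i$, $i \in I$. The restrictions of $f_1, \ldots, f_m$ describe $D$. Hence $\cK_k(D)$ is the face of $\cK_k(C)$ on which these slack products vanish. Suppose that a nonzero product $[y^1 \cdots y^k]$ lies in this face. Evaluating it on $f_i (f_1 + \cdots + f_m)^{k-1}$ for $i \in I$ shows that each $y^j$ lies in $D$.

Next, let $D$ be the image of $C$ in $V/\spn C'$. It is described by the forms $f_i$, $i \in I$. Take $y'$ in the relative interior of $C'$ and $y$ in the interior of $C$. The product of $y'$ and $k-1$ copies of $y$ vanishes on a slack product if and only if all factors have indices in $I$. By Lemma~\ref{tangent}, restriction to $\cH_k(V/\spn C')$ maps $\cK_k(C)$ onto $\cK_k(D)$ and exhibits the latter as a minor. It maps products to products.
\end{proof}

\subsection{Product Vertices}

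For $k = 2$, the following result is contained in~\cite{QY}.

\begin{proposition} \label{products}
Every product of $k$ vertices of a polytope $F$ is a vertex of $\cF_k$. If $F$ is a simplex, then $\cF_k$ is a simplex and has no other vertices.
\end{proposition}
\begin{proof}
A functional $L$ is determined by the polynomial $P_L(g) = L(g^k)$ on $V^*$. For a product $L = [y^1 \cdots y^k]$ of vertices, we have $P_L(g) = g(y^1) \cdots g(y^k)$. Let $L'$ vanish on every slack product on which $L$ vanishes. We show that $L'$ is a multiple of $L$.

Let the vertex $y$ occur $\mu$ times in $L$. By \eqref{defprod}, $L$ vanishes on each slack product that has at least $k - \mu + 1$ factors vanishing at $y$. The facet forms through $y$ span all linear forms vanishing at $y$. Therefore, $L'(g^{k-\mu+1}h) = 0$ whenever $g(y) = 0$ and $h \in \cH_{\mu-1}(V)$. By the binomial theorem, $P_{L'}(g)$ is divisible by $g(y)^\mu$. Distinct vertices give nonproportional linear factors, so $P_L$ divides $P_{L'}$. Both have degree $k$, which proves the first assertion.

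If $F$ is a simplex, then the slack products form a basis of $\cH_k(V)$. The products of vertices form the dual basis, up to positive factors.
\end{proof}

\section{Universality of Higher-Level RLT Relaxations} \label{Sec4}

In this section, we prove our main result. In view of Lemmas~\ref{polygon} and~\ref{monotone}, we let $C$ be the cone over a polygon with at least four edges, unless stated otherwise.

\subsection{A Cone of Arrays}

Let $v, u, w$ generate three consecutive extreme rays of $C$. They form a basis of $V$. Let $t_0, p, s_0$ be the dual basis, so that $t_0(v) = p(u) = s_0(w) = 1$. Then $s_0$ and $t_0$ define the two facets through $u$. Since $v$ and $w$ are not adjacent, the second facet through $v$ is defined by a combination of $s_0$ and $p$ with positive coefficients. The second facet through $w$ is defined by such a combination of $t_0$ and $p$. After rescaling $w$ and $v$, these two facets are defined by
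\[
s_1 = s_0 + p, \qquad t_1 = t_0 + p.
\]
Thus $s_0, s_1$ vanish at $v$, and $t_0, t_1$ vanish at $w$. Every other facet form is positive at both $v$ and $w$. We will repeatedly use the identity
\begin{equation} \label{identity}
s_1 - s_0 = t_1 - t_0.
\end{equation}

The four forms $s_it_j$, $i,j \in \{0,1\}$, together with $t_0^2$ and $s_0^2$, form a basis of $\cH_2(V)$. The last two elements of the dual basis are $[v^2]$ and $[w^2]$. We denote the first four by $E_{ij}$. Note that $E_{11} = [u^2]$. The only slack products on which $[v^2] + [w^2]$ vanishes are the forms $s_it_j$. Hence
\begin{equation} \label{large}
E_{ij} + M[v^2] + M[w^2] \in \cK_2(C) \quad \textrm{for all large } M.
\end{equation}

Write $k = N_1 + N_2$, where $N_1, N_2 \geq 1$. Consider an array $z$ indexed by $\{0,\ldots,N_1\} \times \{0,\ldots,N_2\}$, and two arrays $\alpha, \beta$ indexed by $\{0,\ldots,N_1-1\} \times \{0,\ldots,N_2-1\}$. Let $\cM$ be the cone of all triples $(z,\alpha,\beta)$ that satisfy
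\begin{align}
\alpha(a,b+1) - \alpha(a,b) &= z(a+1,b) - z(a,b), \label{reca}\\
\beta(a+1,b) - \beta(a,b) &= z(a,b+1) - z(a,b), \label{recb}
\end{align}
and the \emph{window conditions}
\begin{equation} \label{window}
\sum_{i,j \in \{0,1\}} z(a+i,b+j)\,E_{ij} + \alpha(a,b)[v^2] + \beta(a,b)[w^2] \in \cK_2(C),
\end{equation}
whenever all terms are defined. By \eqref{window}, all entries of the three arrays are nonnegative.

\begin{lemma} \label{arrays}
The cone $\cM$ is a minor of $\cK_k(C)$. Each entry of $z$, $\alpha$, and $\beta$ is the value of $L \in \cK_k(C)$ on a slack product.
\end{lemma}
\begin{proof}
Let a slack product $h$ have $\mu$ factors in $\{s_0,s_1\}$ and $\nu$ factors in $\{t_0,t_1\}$. By \eqref{defprod}, $[w^jv^{k-j}](h) > 0$ if and only if $\mu \leq j \leq k - \nu$. Therefore,
\[
L^0 = \sum_{0 \leq j \leq k,\ |j - N_1| \geq 2} [w^jv^{k-j}]
\]
vanishes on $h$ if and only if $\mu \geq N_1 - 1$ and $\nu \geq N_2 - 1$. These slack products are exactly the forms $h_{ab}f_if_j$, where
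\[
h_{ab} = s_0^{N_1-1-a}\,s_1^{a}\,t_0^{N_2-1-b}\,t_1^{b}, \qquad 0 \leq a < N_1, \quad 0 \leq b < N_2.
\]
Let $U$ be their span. By Lemma~\ref{tangent}, the set of all $L \in U^*$ such that $g \mapsto L(h_{ab}\,g)$ belongs to $\cK_2(C)$ for all $a,b$ is a minor of $\cK_k(C)$. For $L \in U^*$, put
\[
z(a,b) = L\left(s_0^{N_1-a}s_1^{a}t_0^{N_2-b}t_1^{b}\right), \qquad \alpha(a,b) = L(h_{ab}t_0^2), \qquad \beta(a,b) = L(h_{ab}s_0^2).
\]
Then $g \mapsto L(h_{ab}\,g)$ is the functional in \eqref{window}. In particular, the three arrays determine $L$. By \eqref{identity},
\[
h_{a,b+1}t_0^2 - h_{ab}t_0^2 = h_{ab}t_0(t_1 - t_0) = h_{ab}s_1t_0 - h_{ab}s_0t_0,
\]
which gives \eqref{reca}. Equation \eqref{recb} follows by symmetry.

It remains to show that every solution of \eqref{reca} and \eqref{recb} arises in this way. Such a solution is specified by $z$ and by the values $\alpha(a,0)$ and $\beta(0,b)$. Hence the solutions form a space of dimension $(N_1+1)(N_2+1) + N_1 + N_2$. On the other hand, $U$ is spanned by the monomials $s_0^at_0^bp^{k-a-b}$ such that $a \leq N_1$ and $b \leq N_2$, or $a = N_1+1$ and $b < N_2$, or $a < N_1$ and $b = N_2+1$. The two dimensions agree.
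\end{proof}

We can now prove the converse of Proposition~\ref{products}.

\begin{proposition} \label{nonproduct}
If a polytope $F$ is not a simplex and $k \geq 2$, then $\cF_k$ has a vertex that is not a product.
\end{proposition}
\begin{proof}
By Lemmas~\ref{polygon} and~\ref{monotone}, it suffices to show that $\cK_k(C)$ is not generated by products. Take $N_1 = 1$. Let $z(0,N_2) = 1$, and let all other entries of $z$ be zero. By \eqref{large}, large values of $\alpha(a,0)$ and $\beta(0,b)$ give a point of $\cM$. Let $L \in \cK_k(C)$ be a preimage. The functional $X(g) = L(t_1^{k-2}g)$ satisfies
\[
X(s_0t_1) = 1, \qquad X(s_0t_0) = X(s_1t_1) = X(s_1t_0) = 0.
\]
If $L$ were a sum of products, then so would be $X$. One of its terms $[y\,y']$ would satisfy $s_0(y)t_1(y') > 0$. The first two zeros above force $t_0(y') = 0$ and $s_1(y) = 0$. By \eqref{identity}, we get $t_0(y) \geq s_0(y) > 0$ and $s_1(y') \geq t_1(y') > 0$. This contradicts $X(s_1t_0) = 0$.
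\end{proof}

\subsection{Isolated Entries}

We call the sequence $\alpha(a,0), \alpha(a,1), \ldots$ the \emph{$\alpha$-line} $a$, and $\alpha(a,0)$ its \emph{initial value}. The \emph{$\beta$-line} $b$ is the sequence $\beta(0,b), \beta(1,b), \ldots$. By \eqref{reca}, the entry $z(a,b)$ \emph{raises} the $\alpha$-line $a-1$ and \emph{lowers} the $\alpha$-line $a$ by its own value, between positions $b$ and $b+1$. In the same way, it raises the $\beta$-line $b-1$ and lowers the $\beta$-line $b$.

Let $0 < a < N_1$ and $0 < b < N_2$, and suppose that $z$ vanishes at the eight positions around $(a,b)$. The \emph{local vector} at $(a,b)$ is
\[
(\zeta,\alpha_0,\alpha_1,\beta_0,\beta_1) = \big(z(a,b),\ \alpha(a,b),\ \alpha(a-1,b),\ \beta(a,b),\ \beta(a,b-1)\big).
\]
Thus $\alpha_0$ and $\beta_0$ are the values of the two lines that the entry is about to lower, and $\alpha_1$ and $\beta_1$ are the values of the two lines that it is about to raise. By \eqref{reca} and \eqref{recb}, we have $\alpha(a-i,b-j) = \alpha_i$ and $\beta(a-i,b-j) = \beta_j$ for $i,j \in \{0,1\}$. Therefore, the four window conditions that involve $z(a,b)$ state that the local vector lies in the cone
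\[
\Gamma = \left\{(\zeta,\alpha_0,\alpha_1,\beta_0,\beta_1) : \zeta E_{ij} + \alpha_i[v^2] + \beta_j[w^2] \in \cK_2(C),\ i,j \in \{0,1\}\right\} \subseteq \R^5_+.
\]
Membership in $\Gamma$ is preserved if any of the last four coordinates is increased. The next lemma contains all that we need to know about the remaining edges of the polygon.

\begin{lemma} \label{gate}
There are constants $\kappa_\alpha, \kappa_\beta \geq 1$ such that $\gamma = (1,\kappa_\alpha,0,\kappa_\beta,0)$ generates an extreme ray of $\Gamma$.
\end{lemma}
\begin{proof}
We first show that $(1,M,0,M,0) \in \Gamma$ for large $M$. The condition for $(i,j) = (0,0)$ is \eqref{large}. The condition for $(1,1)$ holds since $E_{11} = [u^2]$. For $(0,1)$, we need $E_{01} + M[v^2] \in \cK_2(C)$. The functional $[v^2]$ is positive on every slack product that has no factor $s_0$ or $s_1$. For every linear form $f$, we have
\[
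E_{01}(s_0f) = f(u), \qquad E_{01}(s_1f) = f(w).
\]
Indeed, both identities can be checked on the basis $s_0,t_0,t_1$, and the first one supplies the value $E_{01}(s_0s_1) = 1$ needed for the second. Hence $E_{01}$ is nonnegative on the remaining slack products. The case $(1,0)$ is symmetric.

The polyhedron $\{(\alpha_0,\beta_0) : (1,\alpha_0,0,\beta_0,0) \in \Gamma\} \subseteq \R^2_+$ is therefore nonempty. Let $(\kappa_\alpha,\kappa_\beta)$ be one of its vertices. Then $\gamma$ generates an extreme ray of the face $\alpha_1 = \beta_1 = 0$ of $\Gamma$. By \eqref{identity}, $t_1^2 = t_0^2 + (t_0+t_1)(s_1-s_0)$. Hence $(E_{01} + \kappa_\alpha[v^2])(t_1^2) = \kappa_\alpha - 1$, which must be nonnegative. Similarly, $\kappa_\beta \geq 1$.
\end{proof}

\begin{example} \label{square}
For the unit square, take $u = (0,0)$, $v = (0,1)$, and $w = (1,0)$. Then $s_0 = x_1$, $s_1 = 1 - x_2$, $t_0 = x_2$, and $t_1 = 1 - x_1$. The cone $\Gamma$ consists of the nonnegative vectors with $\alpha_0 \geq \zeta$ and $\beta_0 \geq \zeta$, so $\kappa_\alpha = \kappa_\beta = 1$. One of the four windows of $\gamma$ is $E_{10} + [w^2]$. Half of this functional is the point
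\[
x = \begin{bmatrix} 1/2 \\ 1/2 \end{bmatrix}, \qquad X = \begin{bmatrix} 1/2 & 0 \\ 0 & 0 \end{bmatrix},
\]
which is the additional vertex of $\cF_2$ found in~\cite{QY}.
\end{example}

\subsection{Networks} \label{networks}

The constants $\kappa_\alpha$ and $\kappa_\beta$ depend on the polygon and may be irrational. We now encode a sum system of length $\sigma$ by a directed graph in which they cancel. Each arc has one of the two types $\alpha$ and $\beta$.

A \emph{tree of height $0$} is a single node, which is both its root and its leaf. A tree of height $r+1$ is obtained from two disjoint trees of height $r$, with roots $y$ and $y'$, by adding three nodes and four arcs:
\[
y \xrightarrow{\ \alpha\ } y_1 \xrightarrow{\ \beta\ } y_3, \qquad y' \xrightarrow{\ \beta\ } y_2 \xrightarrow{\ \alpha\ } y_3.
\]
Its root is $y_3$. A tree of height $r$ has $2^r$ leaves and $4 \cdot 2^r - 3$ nodes. The path from any leaf to the root has $r$ arcs of each type.

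For each variable with $d$ occurrences, take a \emph{variable tree} with $2^r$ leaves, where $d \leq 2^r < 2d$. For each equation, take an \emph{equation tree} of height $1$, whose two leaves stand for its two sides. The nodes of all these trees are called \emph{gates}. There are at most $8\sigma + 5\sigma/2 \leq 11\sigma$ gates.

For each occurrence of a variable, add a node, called a \emph{source}, with two outgoing arcs. Its $\beta$-arc goes to a leaf of the tree of that variable, with different leaves for different occurrences. Its $\alpha$-arc goes to the leaf for the side of the equation on which it occurs.

We assign a value $z_y$ to each node $y$ and consider the \emph{balance equations}
\begin{equation} \label{balance}
\kappa_\alpha z_y = \sum_{x \xrightarrow{\alpha} y} z_x, \qquad \kappa_\beta z_y = \sum_{x \xrightarrow{\beta} y} z_x.
\end{equation}
Each of them is imposed only at the nodes $y$ that have an incoming arc of the corresponding type.

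\begin{lemma} \label{encode}
Restriction to one source for each variable maps the nonnegative solutions of \eqref{balance} bijectively onto the solutions of the sum system.
\end{lemma}
\begin{proof}
Within a tree, \eqref{balance} states that the value of each node is the value of the root times the product of the constants along the path to the root. In a tree of height $r$, all leaves therefore have the same value, namely $(\kappa_\alpha\kappa_\beta)^r$ times the value of the root. For a variable tree, this means that all sources of the variable have a common value. For an equation tree, it means that the sums of the sources on the two sides agree. Conversely, nonnegative source values with these two properties extend uniquely to the gates, and the extension is nonnegative.
\end{proof}

We next place the nodes in the array.

\begin{lemma} \label{place}
The nodes can be given positions $(a(x),b(x))$, with integer coordinates between $1$ and $44\sigma+2$, such that the following properties hold.
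\begin{enumerate}
\item[(i)] There is an $\alpha$-arc from $x$ to $y$ if and only if $a(x) = a(y)+1$. In this case, $b(x) < b(y)$.
\item[(ii)] If $x \neq y$ and $a(x) = a(y)$, then both $x$ and $y$ are sources.
\item[(iii)] Statements (i) and (ii) remain true if $(\alpha,a,b)$ is replaced by $(\beta,b,a)$.
\item[(iv)] Any two nodes differ by at least two in some coordinate.
\end{enumerate}
\end{lemma}
\begin{proof}
An \emph{$\alpha$-component} is a connected component of the graph formed by all nodes and the $\alpha$-arcs. It consists of a directed path of gates, possibly with some sources that point to the first gate. We call the last gate its \emph{sink}. Since the type of arc changes at the nodes $y_1$ and $y_2$ above, each node is at distance at most two from the sink. The same holds for $\beta$-components.

Number the gates in two ways, $n_\alpha$ and $n_\beta$, starting from $1$, so that both numberings increase along the arcs of each tree. In $n_\alpha$, list the equation trees before the variable trees. In $n_\beta$, list the variable trees first. If $x$ is at distance $d$ from the sink $y$ of its $\alpha$-component, put $a(x) = 4n_\alpha(y) + d$. Define $b(x)$ in the same way from $\beta$-components and $n_\beta$. The first coordinates of nodes in different $\alpha$-components differ by at least two. This gives (ii) and the equivalence in (i).

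Consider an $\alpha$-arc from $x$ to $y$. If $x$ is a gate, then it has no other outgoing arc, so it is the sink of its $\beta$-component. The sink of the $\beta$-component of $y$ comes later in the same tree. If $x$ is a source, then the sink of its $\beta$-component lies in a variable tree, whereas that of $y$ lies in an equation tree. In both cases, $b(x) \leq b(y) - 2$. This completes (i), and (iii) follows in the same way.

For (iv), it suffices to consider two nodes in the same $\alpha$-component. If they are joined by a directed path, then their second coordinates differ by at least two, as just shown. Otherwise, they are two sources. Each $\beta$-component contains at most one source, so the same conclusion holds.
\end{proof}

\subsection{The Main Result}

We are now in a position to realize any sum system inside the hierarchy.

\begin{proposition} \label{realize}
If $k \geq 100\sigma$, then the cone of solutions of any sum system of length $\sigma$ is a minor of $\cK_k(C)$. Each variable is the value of $L \in \cK_k(C)$ on a slack product.
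\end{proposition}
\begin{proof}
Take $N_1, N_2 \geq 50\sigma$ and place the network as in Lemma~\ref{place}. We write $z_x$ for the entry of $z$ at the position of a node $x$. We divide the $\alpha$-lines into three kinds.
\begin{itemize}
\item The line $a$ is \emph{closed} if some node has first coordinate $a+1$. By Lemma~\ref{place}, at most one node lowers such a line. If there is one, it is a gate $y$, the nodes that raise the line are exactly those with an $\alpha$-arc to $y$, and they all act before $y$.
\item The line $a$ is \emph{tied} if it is not closed and some gate has first coordinate $a$. No other node raises or lowers it.
\item All other lines are \emph{free}. No node raises them, and only sources can lower them.
\end{itemize}
The $\beta$-lines are divided in the same way. Let $\cG$ be the set of points of $\cM$ that satisfy the following conditions:
\begin{enumerate}
\item[(a)] $z$ vanishes outside the positions of the nodes;
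\item[(b)] each closed line has initial value zero;
\item[(c)] the local vector at each gate $y$ equals $z_y\gamma$.
\end{enumerate}
Conditions (a) and (b) define a face of $\cM$. On this face, each local vector lies in $\Gamma$ by Lemma~\ref{place}(iv), and (c) requires it to lie on an extreme ray. Hence $\cG$ is a face of $\cM$. Let $\pi$ be the projection onto the values $z_x$ of the nodes. We claim that $\pi(\cG)$ is the cone of nonnegative solutions of \eqref{balance}.

Take a point of $\cG$ and a gate $y$ with an incoming $\alpha$-arc. The $\alpha$-line lowered by $y$ is closed. Just before $y$, its value is therefore the sum of $z_x$ over the $\alpha$-arcs from $x$ to $y$. By (c), this value equals $\kappa_\alpha z_y$. The same argument applies to $\beta$-arcs, so \eqref{balance} holds.

Conversely, take a nonnegative solution of \eqref{balance} and extend it by zeros to an array $z$. Give each closed line the initial value zero. Give the line tied to a gate $y$ the initial value $\kappa_\alpha z_y$ or $\kappa_\beta z_y$, according to its type. Give each free line a large initial value. Define $\alpha$ and $\beta$ by \eqref{reca} and \eqref{recb}. We verify the window conditions.

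Just before a gate $y$ lowers its $\alpha$-line, this line has the value $\kappa_\alpha z_y$. Afterwards, it has the value $(\kappa_\alpha - 1)z_y \geq 0$. It follows that all entries of $\alpha$ are nonnegative, and the same holds for $\beta$. Hence \eqref{window} holds for every window that contains no node. The two lines raised by a gate are closed, and the gate is the first node that acts on them. Hence the local vector at a gate $y$ is $z_y\gamma$. The two lines lowered by a source $x$ are free. Hence its local vector is obtained from $z_x\gamma$ by increasing the last four coordinates, and it lies in $\Gamma$. We have found a point of $\cG$, which proves the claim.

Finally, consider a point of $\spn \cG$ in the kernel of $\pi$. It has $z = 0$, so all lines are constant. The closed lines vanish by (b), and the tied lines vanish by (c). The point is thus a linear combination of the triples that equal one on a single free line and zero elsewhere. These triples belong to $\cG$. Therefore, the kernel is spanned by the face $\cG \cap \ker\pi$, and $\pi(\cG)$ is a minor of $\cM$. The assertion follows from Lemmas~\ref{arrays} and~\ref{encode}.
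\end{proof}

\begin{theorem} \label{main}
Let $F$ be any polytope that is not a simplex, and let $C$ be the cone over $F$. For every integer matrix $A$ and every $k \geq 400\langle A \rangle$, the cone $D(A)$ is a minor of $\cK_k(C)$. After a positive rescaling of the slack functions of $F$, the coordinates of $D(A)$ are values on slack products. In particular, every rational polytope is a minor of $\cF_k$ for all sufficiently large $k$.
\end{theorem}
\begin{proof}
By Lemma~\ref{polygon}, $C$ has a minor $C'$ that is the cone over a polygon with at least four edges. By Lemma~\ref{sumsystem} and Proposition~\ref{realize}, $D(A)$ is a minor of $\cK_k(C')$. The latter is a minor of $\cK_k(C)$ by Lemma~\ref{monotone}. The forms $s_0,s_1,t_0,t_1$ are induced by positive multiples of four distinct slack functions of $F$, which gives the statement about coordinates.
\end{proof}

\section{Vertices at the First Level} \label{Sec5}

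In this section, we fix $k = 2$ and let the polytope $F$ vary. We identify a point of $C$ with its slack vector $y \in \R^m_+$, and $L \in \cK_2(C)$ with the symmetric matrix $Y$ given by $Y_{ij} = L(f_if_j)$. Then $V$ is a subspace of $\R^m$, we have $C = V \cap \R^m_+$, and
\begin{equation} \label{matrixform}
\cK_2(C) = \{Y = Y^T : Y \geq 0, \textrm{ and each row of } Y \textrm{ lies in } V\}.
\end{equation}

\subsection{Vertices That Miss at Most Two Facets}

The assumption of the next lemma holds, for instance, if $F$ has at most $\dim F + 2$ facets.

\begin{lemma} \label{blocks}
Suppose that each vertex of $F$ misses at most two facets. After a positive rescaling of the slack functions, there are a partition $\{1,\ldots,m\} = I_0 \cup I_1 \cup \cdots \cup I_r$ and signs $\epsilon_i \in \{-1,1\}$, $i \notin I_0$, such that
\[
V = \Big\{y \in \R^m : \sum_{i \in I_l} \epsilon_i y_i = 0, \quad l = 1,\ldots,r\Big\}.
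\]
\end{lemma}
\begin{proof}
The extreme rays of $C$ span $V$ and have supports of size at most two. Consider the graph on $\{1,\ldots,m\}$ whose edges are the supports of size two. Then $V$ is the direct sum of the spaces $V \cap \R^I$ over the connected components $I$. Each of these spaces has dimension at least $|I| - 1$. If it is all of $\R^I$, we add $I$ to $I_0$. Otherwise, it is a hyperplane. Along an edge, the two coefficients of its equation either both vanish or have opposite signs. By connectivity, none of them vanishes, and we rescale them to $\pm 1$.
\end{proof}

We call two indices \emph{opposite} if they lie in the same set $I_l$, $l \geq 1$, and have different signs. A closed walk $W = (i_1,\ldots,i_{2t})$ in the complete graph with loops is \emph{admissible} if $i_{j-1}$ and $i_{j+1}$ are opposite for every $j$, with subscripts read modulo $2t$. We put
\[
Y(W) = \sum_{j=1}^{2t} \left(e^{i_j}(e^{i_{j+1}})^T + e^{i_{j+1}}(e^{i_j})^T\right).
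\]
A \emph{bicycle} consists of two odd cycles that share exactly one node, or of two disjoint odd cycles joined by a path that meets them only at its ends. Loops count as odd cycles. A closed walk is \emph{elementary} if it goes once around an even cycle, or if it traverses a bicycle, going once around each cycle and twice along the path.

\begin{theorem} \label{tame}
Suppose that each vertex of the polytope $F$ misses at most two facets. In the notation of Lemma~\ref{blocks}, the vertices of $\cF_2$ are, up to positive scaling, exactly the following matrices:
\begin{enumerate}
\item[(i)] $e^iy^T + y(e^i)^T$, where $i \in I_0$ and $y$ is the slack vector of a vertex of $F$;
\item[(ii)] $Y(W)$, where $W$ is an admissible elementary closed walk.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{matrixform} and Lemma~\ref{blocks}, $\cK_2(C)$ is a direct sum of cones. There is one summand for each unordered pair of classes, where the classes are $I_1,\ldots,I_r$ and the singletons in $I_0$, and the two classes may coincide. The summands that involve a singleton $\{i\} \subseteq I_0$ have the extreme rays in (i).

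Consider the summand of $I_l$ and $I_{l'}$, where $l,l' \geq 1$. Its entries are indexed by the edges of a complete bipartite graph if $l \neq l'$, and of a complete graph with loops if $l = l'$. In terms of $Z_{ij} = \epsilon_i\epsilon_jY_{ij}$, its equations state that all row sums of $Z$ vanish. We use the classical description of the circuits of the node-edge incidence matrix of a graph (see~\cite{Zaslavsky,BPS}). It states that the nonzero solutions $Z$ with minimal support are the nonzero multiples of
\[
\sum_{j=1}^{2t} (-1)^j \left(e^{i_j}(e^{i_{j+1}})^T + e^{i_{j+1}}(e^{i_j})^T\right),
\]
where $(i_1,\ldots,i_{2t})$ is an elementary closed walk in the graph. An edge that is traversed twice receives the same sign both times.

The extreme rays of the intersection of a subspace with the nonnegative orthant are generated by those vectors of minimal support in the subspace that are nonnegative. A multiple of the matrix above gives $Y \geq 0$ if and only if the signs $\epsilon_{i_j}\epsilon_{i_{j+1}}$ alternate along the walk. This is admissibility, and $Y$ is then a multiple of $Y(W)$. Every admissible walk stays within one summand, which completes the proof.
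\end{proof}

\begin{example}
For the unit square, order the slack functions as $x_1$, $1-x_1$, $x_2$, $1-x_2$, with signs $+,+,-,-$. The vertices \eqref{pair} come from the admissible walks of length four. The vertex in Example~\ref{square} comes from the walk $(1,1,4,3,2,2,3,4)$, which traverses two loops joined by a path.
\end{example}

\subsection{Products of Three Simplices}

Each vertex of a product of three simplices misses at most three facets. Our next result shows that such polytopes already give universality at the first level.

\begin{theorem} \label{wild}
For every integer matrix $A$, there is a product $F$ of three simplices, each with at most $8\langle A \rangle$ vertices, such that $D(A)$ is linearly isomorphic to a face of the cone over $\cF_2$. In particular, every rational polytope is projectively equivalent to a face of such a relaxation.
\end{theorem}
\begin{proof}
Take the sum system of Lemma~\ref{sumsystem}, of length $\sigma$. Form a directed graph with a hub and one node for each equation. For each occurrence on the left side of an equation, add an arc from the hub to its node. For each occurrence on the right side, add an arc in the opposite direction. For each variable, add a separate directed cycle with one arc for each of its occurrences. Let $\tau$ be the involution that exchanges the two arcs of each occurrence. The nonnegative circulations $y$ with $y_i = y_{\tau(i)}$ for all arcs $i$ correspond linearly and bijectively to the solutions of the sum system. The graph has $2\sigma$ arcs and at most $2\sigma$ nodes.

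Let $J_1$ be the set of arcs, and let $J_2$ and $J_3$ be two copies of the set of nodes. Let $F$ be the product of the unit simplices on these three sets. By \eqref{matrixform}, the cone over $\cF_2$ consists of the symmetric nonnegative matrices $Y$ in which each row has the same sum over $J_1$, $J_2$, and $J_3$. Consider the face on which only the following entries and their transposes may be nonzero:
\begin{itemize}
\item for each arc $i$, the entries joining $i$ to $\tau(i)$, to its head in $J_2$, and to its tail in $J_3$;
\item for each node, the entry joining its two copies and the diagonal entries of both copies.
\end{itemize}
The row of an arc $i$ states that its three entries have a common value $y_i$. By symmetry of $Y$, we have $y_i = y_{\tau(i)}$. The two rows of a node state that its inflow, its outflow, and its three listed entries are all equal. Hence the face is linearly isomorphic to the cone of circulations described above.
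\end{proof}

Suppose that $D(A) \neq \{0\}$. Let $Q$ have zeros in the positions listed in the proof and ones elsewhere. Then the face in Theorem~\ref{wild} is the set of optimal solutions of the RLT relaxation of $\min\{x^TQx : x \in F\}$. Thus every rational polytope is, up to projective equivalence, the optimal face of the RLT relaxation of a quadratic program in standard form with three equations and data in $\{0,1\}$.

\section{Implications on Vertices and on RLT Bounds} \label{Sec6}

In this section, we record two consequences of the main result. We multiply functionals by multiplying the polynomials $P_L(g) = L(g^k)$, which extends \eqref{defprod}. We say that the vertices of the hierarchy are \emph{finitely generated} if every vertex of every $\cF_k$ is a multiple of a product of members of one finite set of functionals.

\begin{corollary} \label{equiv}
For a polytope $F$, the following statements are equivalent:
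\begin{enumerate}
\item[(i)] $F$ is a simplex.
\item[(ii)] For some $k \geq 2$, every vertex of $\cF_k$ is a product of vertices of $F$.
\item[(iii)] The vertices of the hierarchy are finitely generated.
\item[(iv)] For some $k$, the polytope $\cF_k$ has fewer than $2^{\lfloor k/300 \rfloor}$ vertices.
\item[(v)] Some rational polytope is not a minor of any $\cF_k$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Proposition~\ref{products}, (i) implies (ii), (iii), and (v), since all minors of a simplex are simplices. A finite set has only polynomially many products of degree $k$, so (iii) implies (iv).

Suppose that $F$ is not a simplex. Then (ii) fails by Proposition~\ref{nonproduct}, and (v) fails by Theorem~\ref{main}. The sum system $x_j + x_j' = x_0$, $j = 1,\ldots,d$, has length $3d$ and defines the cone over the $d$-cube. By Proposition~\ref{realize} and Lemmas~\ref{polygon} and~\ref{monotone}, this cube is a minor of $\cF_k$ whenever $k \geq 300d$. Hence (iv) fails.
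\end{proof}

Over a simplex, the RLT bound of degree $k$ is nonnegative if and only if the objective function has nonnegative coefficients in the basis of slack products. Over every other rational polytope, the same question is as hard as linear programming.

\begin{corollary} \label{pcomplete}
Fix a rational polytope $F$ that is not a simplex. Given $k$ in unary and a rational linear combination $q$ of products of $k$ slack functions, deciding whether $\min\{L(q) : L \in \cF_k\} < 0$ is P-complete under logarithmic-space reductions.
\end{corollary}
\begin{proof}
Since $F$ is fixed, the linear program has polynomial size, so the problem is in P. Linear programming feasibility is P-hard~\cite{DLR}. By homogenization, so is the question whether $D(A)$ contains a point with $x_1 > 0$.

Let $k = 400\langle A \rangle$. The face used in Theorem~\ref{main} is defined by $L(h) = 0$ for all $h$ in a set $\mathcal{Z}$ of slack products, and $x_1$ is a positive multiple of $L(h_1)$ for a slack product $h_1$. The set $\mathcal{Z}$ consists of the products that define the face in Lemma~\ref{monotone}, those in conditions (a) and (b), and a translate of one fixed list for each gate. The trees and positions in Section~\ref{networks} are given by counting, so $\mathcal{Z}$ and $h_1$ can be computed in logarithmic space.

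By Cramer's rule, there is an integer polynomial $B = B(k)$ such that $L(h) \in \{0\} \cup [2^{-B},2^{B}]$ for every vertex $L$ of $\cF_k$ and every slack product $h$. Put $q = 2^{2B}\sum_{h \in \mathcal{Z}} h - h_1$. A vertex $L$ satisfies $L(q) < 0$ if and only if it lies on the face and $L(h_1) > 0$. Such a vertex exists if and only if $D(A)$ contains a point with $x_1 > 0$.
\end{proof}

\section{Concluding Remarks} \label{Sec7}

We have shown that the RLT hierarchy over a polytope either consists of simplices or contains every rational polytope as a minor. At the first level, the vertices have an explicit description if each vertex of the polytope misses at most two facets, and universality appears once three are allowed.

Theorem~\ref{main} is a statement about pointed cones. It therefore also applies to the homogenization of an unbounded polyhedron with a vertex. In that case, the extreme rays of $\cK_k(C)$ represent the vertices and the extreme recession directions of the relaxation together. The homogenization is simplicial exactly when the polyhedron is affinely isomorphic to $\{x \geq 0 : a^Tx = 1\}$ for some nonzero $a \geq 0$. This is the class for which the vertices were determined in~\cite{QY}.

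We leave two questions open. The first is whether, for a fixed polytope such as the square, every rational polytope occurs as a face of some $\cF_k$, and not only as a minor. The second is whether the optimal faces of quadratic objective functions remain simple when $F$ is fixed and $k$ grows.

\end{document}
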